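\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\UC}{\mathit{UC}}

\title{Monotonic Approval Voting with Intransitive Preferences\\ and the Top Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\pi$-Approval, every voter submits a tournament and approves the candidates that a tournament solution $\pi$ selects from it. We determine all neutral, Condorcet consistent $\pi$ for which this voting system is monotonic. Each of them always selects a dominant set, and hence contains the top cycle. This answers a question of Yang (AAMAS 2017). For every number $m\geq 4$ of candidates, the conclusion fails if either neutrality or Condorcet consistency is dropped. We also show that constructive bribery by arc reversals is NP-hard for every $\pi$ between the uncovered set and the top cycle, while destructive bribery for the uncovered set is solvable in quasi-polynomial time.
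\end{abstract}

\noindent\textbf{Keywords:} approval; tournament solution; monotonicity; top cycle; bribery

\section{Introduction}
Approval-based voting systems ask each voter for a set of acceptable candidates and elect those named most often. If a voter ranks the candidates, the set can be read off the top of her ranking, as in Plurality and $r$-Approval. If her pairwise comparisons contain cycles, there may be no top to read. For this situation Yang~\cite{Yang} proposed \emph{$\pi$-Approval}, in which a fixed tournament solution $\pi$ turns each voter's comparisons into an approval set.

\subsection{Motivation}
A basic demand on such a system is monotonicity: additional support should not turn a winner into a loser. Yang~\cite[Theorem~2]{Yang} proved that, for Condorcet consistent $\pi$, the system is monotonic exactly when $\pi$ has two properties, called exclusive monotonicity and exclusive negative monotonicity (ENM). The top cycle has both, while the Copeland set and the uncovered set do not. The theorem does not tell us which other solutions pass the test. This matters because the top cycle is very coarse: in almost all tournaments it contains every candidate~\cite{MM}. Yang therefore asked whether the top cycle is minimal among the neutral solutions with the two properties.

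The closest related results concern strategyproofness. Following computer-aided findings of Brandt and Geist~\cite{BG}, Brandt and Lederer~\cite{BL} proved that a pairwise, non-imposing, homogeneous and neutral social choice correspondence is Fishburn-strategyproof if and only if it is a robust dominant set rule. Our argument shares with theirs the intermediate goal of ruling out a single selected candidate who is not a Condorcet winner. However, their assumptions make the outcome independent of the comparisons among unselected candidates. Monotonicity of $\pi$-Approval does not, and the class we obtain contains rules that are not robust.

\subsection{Our Contribution}
Our main result (Theorem~\ref{thm:main}) replaces Yang's test by an explicit list in the neutral case. Let $\pi$ be neutral and select $r$ of the $m$ candidates from transitive tournaments, so that Condorcet consistency implies $r=1$. If $r\in\{1,m-1,m\}$, then $\pi$-Approval is monotonic if and only if $\pi$ is a \emph{cut rule}. Such a rule looks only at the sizes of the dominant sets and picks one of them in a contraction consistent way. It follows that the answer to Yang's question is yes.

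Both assumptions are needed. For every other $r$ there is a neutral solution with monotonic $\pi$-Approval that does not always contain the top cycle. Without neutrality, the top cycle has a proper refinement with monotonic $\pi$-Approval for every $m\geq4$. For Condorcet consistent solutions that need not be neutral, we show that any failure to select dominant sets is already visible on a tournament whose top cycle has four candidates. Table~\ref{tab} summarizes these results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
Assumptions on $\pi$ & Is $\pi(T)$ always dominant? & Evidence\\ \hline\hline
neutral, $r\in\{1,m-1,m\}$ & yes, and $\pi$ is a cut rule & Theorem~\ref{thm:main}\\ \hline
neutral, $2\le r\le m-2$ & not necessarily & Theorem~\ref{thm:rank}\\ \hline
Condorcet consistent & iff no ordering is $4$-exceptional & Theorem~\ref{thm:four}\\ \hline
contained in the top cycle & not necessarily & Theorem~\ref{thm:nonneutral}\\ \hline
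\end{tabular}
\caption{Solutions $\pi$ on $m\ge4$ candidates for which $\pi$-Approval is monotonic.}
\label{tab}
\end{table}

In addition, we address Yang's other open question, whether constructive and destructive bribery by arc reversals are NP-hard for the uncovered set. The constructive problem is NP-hard, and the proof also covers the top cycle (Theorem~\ref{thm:cbra}). The destructive problem has a quasi-polynomial algorithm (Theorem~\ref{thm:dbra}).

\section{Preliminaries}
We fix a set $\C$ of $m\ge3$ candidates and mostly use the terminology of~\cite{Yang}.

\medskip\noindent\textbf{Tournament.}
A \emph{tournament} $T$ has exactly one arc between any two candidates. If the arc goes from $a$ to $b$, we write $a\succ b$ and say that $a$ \emph{beats} $b$, or is an \emph{inneighbor} of $b$. A \emph{source} beats all other candidates, and a \emph{sink} beats none. Deleting $x$ gives $T-x$. If $b\succ a$, then $T^{ab}$ is the tournament obtained by reversing this arc; we say that $a$ is \emph{promoted over} $b$. A set \emph{separates} $a$ and $b$ if it contains exactly one of them.

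Let $\delta(T)$ be the least number of reversals that make $T$ transitive. Deleting a candidate does not increase $\delta$, and adding a source or a sink does not change it.

A nonempty set is \emph{dominant} if each of its members beats each nonmember. The strongly connected components of $T$ are linearly ordered by $\succ$, and the dominant sets are the unions of initial segments of this order. In particular, they are nested. Every tournament has a Hamiltonian path (R\'edei), and every strongly connected tournament on at least three vertices has a Hamiltonian cycle (Camion); see~\cite{Moon}.

\medskip\noindent\textbf{Tournament Solution.}
A \emph{selection} $\pi$ assigns a set $\pi(T)\subseteq\C$ to every tournament $T$ on $\C$. It is a \emph{tournament solution} if $\pi(T)$ is never empty. The \emph{top cycle} $\TC(T)$ is the smallest dominant set. The \emph{uncovered set} $\UC(T)\subseteq\TC(T)$ consists of the \emph{kings}, the candidates that reach all others in at most two steps. We write $\pi\subseteq\pi'$ if $\pi(T)\subseteq\pi'(T)$ for all $T$.

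\medskip\noindent\textbf{Election.}
An \emph{election} is a list of tournaments on $\C$, called \emph{votes}. Under $\pi$-Approval, the \emph{score} of $c$ is the number of votes $T$ with $c\in\pi(T)$, and the candidates of maximum score win. To \emph{raise} $c$ in a vote is to promote $c$ over some of its inneighbors. The system is \emph{monotonic} if a winner still wins after being raised in any votes.

\medskip\noindent\textbf{Properties of Tournament Solutions.}
A selection is \emph{neutral} if it commutes with permutations of $\C$. It is \emph{Condorcet consistent} if $\pi(T)=\{c\}$ whenever $T$ has a source $c$, and \emph{faithful} if this holds at least for transitive $T$. The \emph{rank} of a neutral solution is the size of $\pi(T)$ for transitive $T$. Yang's two properties are as follows, where $T'$ is any tournament obtained from $T$ by raising $c$.
\begin{description}
\item[\normalfont\emph{Exclusive monotonicity.}] If $c\in\pi(T)$, then $c\in\pi(T')\subseteq\pi(T)$.
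\item[\normalfont\emph{ENM.}] If $c\notin\pi(T)$ and $\pi(T')\not\subseteq\pi(T)$, then $c\in\pi(T')$.
\end{description}
We work with a condition on single arcs.
\begin{description}
\item[\normalfont\emph{Entry criterion.}] Whenever $b\succ a$ in $T$, the set $\pi(T^{ab})\setminus\pi(T)$ is empty or contains $a$ but not $b$.
\end{description}
Applied to the opposite reversal, the criterion says that $\pi(T)\setminus\pi(T^{ab})$ is empty or contains $b$ but not $a$. Hence it implies
\begin{align}
a\in\pi(T)&\ \Longrightarrow\ a\in\pi(T^{ab})\text{ and }\pi(T^{ab})\subseteq\pi(T),\tag{P1}\\
b\notin\pi(T)&\ \Longrightarrow\ b\notin\pi(T^{ab})\text{ and }\pi(T^{ab})\supseteq\pi(T).\tag{P2}
\end{align}

\section{Axiomatic Properties}
We first connect the entry criterion with monotonicity. For Condorcet consistent $\pi$, the equivalence of (a) and (c) below is Yang's theorem.

\begin{lemma}\label{lem:entry}
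For a tournament solution $\pi$, consider the statements (a) $\pi$-Approval is monotonic; (b) $\pi$ satisfies the entry criterion; (c) $\pi$ satisfies exclusive monotonicity and ENM. Then (b)$\Rightarrow$(c)$\Rightarrow$(a). If $\pi$ is neutral or faithful, all three are equivalent.
\end{lemma}
\begin{proof}
Assume (b) and raise $c$ one arc at a time. Exclusive monotonicity follows from (P1). If someone enters the selected set at some step, then $c$ enters too, and stays by (P1). This gives ENM.

Under (c), raising $c$ in a vote never costs $c$ its approval, and another candidate gains an approval only if $c$ gains one. This gives (a).

Now assume (a), and let $\pi$ be neutral or faithful. Every tournament $T$ occurs in an election in which all candidates tie. In the neutral case, take all $m!$ relabelings of $T$. In the faithful case, add to $T$ one transitive vote with source $x$ for each $x\notin\pi(T)$. Let $\Delta(x)\in\{-1,0,1\}$ be the change in the score of $x$ when one vote $T$ is replaced by $T^{ab}$. Monotonicity, applied to a tied election containing $T$ and to one containing $T^{ab}$, yields
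\[\Delta(a)\ge\Delta(x)\ge\Delta(b)\qquad\text{for all }x\in\C.\]
So if anyone enters, $a$ does. If $b$ entered, everyone would, which is impossible as $\pi(T)\neq\emptyset$.
\end{proof}

\subsection{Dominant Sets}
In Lemmas~\ref{lem:cond}--\ref{lem:four}, $\pi$ is a faithful selection that satisfies the entry criterion. Empty values are allowed because we need them for a duality argument later.

\begin{lemma}\label{lem:cond}
The selection $\pi$ is Condorcet consistent. Moreover, if $\pi(T)$ contains $c$ but no inneighbor of $c$, then $\pi(T)=\{c\}$.
\end{lemma}
\begin{proof}
Let $T$ have source $c$. We use induction on $\delta(T-c)$, the case $0$ being faithfulness. Otherwise, write $T=T_0^{ab}$ with $a,b\ne c$ and $\delta(T_0-c)<\delta(T-c)$. Then $\pi(T_0)=\{c\}$, and $c\in\pi(T)$ by (P2). Suppose that $\pi(T)\neq\{c\}$. The entry criterion gives $a\in\pi(T)$. Promote $a$ over all its inneighbors except $c$, obtaining $T_1$. By (P1), $a\in\pi(T_1)$. But $a$ is the source of $T_1-c$, so $\delta(T_1-c)=\delta(T_0-c-a)\le\delta(T_0-c)$. By induction $\pi(T_1)=\{c\}$, a contradiction.

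For the second statement, promote $c$ over its inneighbors one by one. By (P1) and (P2) the selected set never changes, and in the end $c$ is the source.
\end{proof}

A \emph{defect} of $T$ is an arc $d\succ c$ with $c\in\pi(T)$ and $d\notin\pi(T)$. A nonempty $\pi(T)$ is dominant exactly when $T$ has no defect. We now move defects into tournaments that are one arc away from transitive.

For an ordering $v=(v_1,\dots,v_m)$ of $\C$ and $3\le k\le m$, let $Q_k(v)$ be the tournament in which $v_i\succ v_j$ for all $i<j$, except that $v_k\succ v_1$. Its top cycle is $\{v_1,\dots,v_k\}$. We call $v$ \emph{$k$-exceptional} if $\pi(Q_k(v))=\{v_1\}$.

\begin{lemma}\label{lem:sort}
If some tournament has a defect, then some ordering is $m$-exceptional.
\end{lemma}
\begin{proof}
Call a defect $d\succ c$ \emph{extreme} if $d$ is the only inneighbor of $c$, and $c$ is the only candidate beaten by $d$. Every defect can be made extreme without changing $T-c-d$. Indeed, first promote $c$ over its other inneighbors, and then promote over $d$ all candidates other than $c$ that $d$ beats. By (P1) and (P2), $c$ stays selected and $d$ stays unselected.

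Choose $T$ and an extreme defect $d\succ c$ so as to minimize $\delta(T-c-d)$. By Lemma~\ref{lem:cond}, $\pi(T)=\{c\}$. If $T-c-d$ is transitive, then $T=Q_m(v)$ with $v_1=c$ and $v_m=d$, and we are done.

Otherwise, choose $T'=T^{ab}$ with $a,b\notin\{c,d\}$ and $\delta(T'-c-d)<\delta(T-c-d)$. By (P2), $c\in\pi(T')$ and $b\notin\pi(T')$. By minimality, $d\succ c$ is not a defect of $T'$, so $d\in\pi(T')$. Hence $b\succ d$ is a defect of $T'$. As $c$ is the source of $T'-d-b$,
\[\delta(T'-d-b)=\delta(T'-c-d-b)\le\delta(T'-c-d)<\delta(T-c-d).\]
Making the defect $b\succ d$ extreme contradicts the choice of $T$.
\end{proof}

Define the rotation $\rho_kv=(v_k,v_1,\dots,v_{k-1},v_{k+1},\dots,v_m)$. Observe that $Q_k(\rho_kv)$ is obtained from $Q_k(v)$ by promoting $v_k$ over $v_2,\dots,v_{k-2}$. The next lemma is the core of the argument.

\begin{lemma}\label{lem:four}
Suppose that a $k$-exceptional ordering exists, and let $k$ be smallest possible. Then $k=4$. Moreover, if $v$ is $4$-exceptional, then $\rho_4v$ is not.
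\end{lemma}
\begin{proof}
If $v$ were $3$-exceptional, promoting $v_3$ over $v_2$ in $Q_3(v)$ would make $v_3$ the source, while $v_1$ would stay selected by (P2). So $k\ge4$. We write $\rho=\rho_k$ and prove four claims.

\smallskip\emph{Claim 1. For every ordering $w$, if $w_1\in\pi(Q_{k-1}(w))$, then $w_1,\dots,w_{k-1}\in\pi(Q_{k-1}(w))$.}

Since $w$ is not $(k-1)$-exceptional, Lemma~\ref{lem:cond} shows that $w_{k-1}$, the only inneighbor of $w_1$, is selected. By (P1),
$w_{k-1}\in\pi(Q_{k-1}(\rho_{k-1}w))\subseteq\pi(Q_{k-1}(w))$.
Thus $\rho_{k-1}w$ also satisfies the hypothesis. Repeating the argument yields $w_{k-2},\dots,w_2$ in turn.

\smallskip\emph{Claim 2. Let $v$ be any ordering, and let $T$ arise from $Q_k(v)$ by promoting $v_k$ over some (possibly none) of $v_2,\dots,v_{k-3}$. If $v_k\in\pi(T)$, then $v_1,\dots,v_{k-2}\in\pi(T)$.}

Promote $v_k$ over all its remaining inneighbors except $v_{k-2}$. The result is $Q_{k-1}(\rho v)$. By (P1), $v_k\in\pi(Q_{k-1}(\rho v))\subseteq\pi(T)$. Now apply Claim~1 to $\rho v$.

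\smallskip\emph{Claim 3. If $v$ is $k$-exceptional, then $\rho v$ is not, but $\rho^2v$ is.}

Starting from $Q_k(v)$, promote $v_k$ over $v_2,\dots,v_{k-3}$ in turn. Suppose that the selected set first changes at the promotion over $v_i$. By (P2) nobody leaves, so $v_k$ enters and $v_i$ does not. This contradicts Claim~2. Hence the selected set is still $\{v_1\}$ after these promotions.

Promoting $v_k$ over $v_{k-2}$ now gives $Q_k(\rho v)$. By (P2), $v_1$ is selected there and $v_{k-2}$ is not. So $\rho v$ is not $k$-exceptional. Furthermore, $v_{k-1}\in\pi(Q_k(\rho v))$. Otherwise, promoting $v_k$ over $v_{k-1}$ would make $v_k$ the source and keep $v_1$ selected. By (P1), the set $\pi(Q_k(\rho^2v))$ contains $v_{k-1}$ but not its only inneighbor $v_{k-2}$. By Lemma~\ref{lem:cond}, $\rho^2v$ is $k$-exceptional.

\smallskip\emph{Claim 4. If $v$ is $k$-exceptional and $2\le i\le k-3$, then so is the ordering $v'$ obtained by exchanging $v_i$ and $v_{i+1}$.}

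The tournament $Q_k(v')$ arises from $Q_k(v)$ by promoting $v_{i+1}$ over $v_i$. By (P2), $v_1$ is selected there and $v_i$ is not. Since $v_i$ has position $i+1\le k-2$ in $v'$, Claim~2 shows that $v_k$ is not selected. Lemma~\ref{lem:cond} gives the claim.

\smallskip
Let $G$ be the group of permutations of the positions $1,\dots,k$ that preserve the set of $k$-exceptional orderings. By Claim~3, $\rho^2\in G$ and $\rho\notin G$. As $\rho$ has order $k$, the number $k$ is even. If $k\ge6$, then $G$ contains the transpositions $(2\;3)$ and $(3\;4)$ by Claim~4. Their conjugates under powers of $\rho^2$ include all adjacent transpositions, which forces $\rho\in G$. Hence $k=4$.
\end{proof}

\begin{theorem}\label{thm:four}
Let $\pi$ be a faithful tournament solution such that $\pi$-Approval is monotonic. Then $\pi(T)$ is dominant for every $T$ if and only if no ordering is $4$-exceptional. (For $m=3$ the latter condition is vacuous.)
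\end{theorem}
\begin{proof}
The set $\{v_1\}$ is not dominant in $Q_4(v)$. The converse follows from Lemmas~\ref{lem:entry}, \ref{lem:sort} and~\ref{lem:four}.
\end{proof}

Neutrality excludes the remaining obstruction.

\begin{lemma}\label{lem:dom}
A neutral tournament solution of rank $r\in\{1,m-1,m\}$ that satisfies the entry criterion selects only dominant sets.
\end{lemma}
\begin{proof}
Consider a transitive tournament $v_1\succ\dots\succ v_m$. If $v_{i+1}$ were selected and $v_i$ were not, promoting $v_{i+1}$ over $v_i$ would change nothing by (P1) and (P2), whereas by neutrality it exchanges their roles. So the selected set is $\{v_1,\dots,v_r\}$.

\emph{Case $r=1$.} The solution is faithful. By neutrality, if one ordering is $4$-exceptional, all are. By Lemmas~\ref{lem:sort} and~\ref{lem:four}, there is therefore no defect. This argument applies to every neutral, faithful selection satisfying the entry criterion.

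\emph{Case $r=m-1$.} Let $\overline T$ be $T$ with all arcs reversed, and put $\pi^*(T)=\C\setminus\pi(\overline T)$. This selection is neutral and faithful. It satisfies the entry criterion, because $\pi^*(T^{ab})\setminus\pi^*(T)=\pi(\overline T)\setminus\pi((\overline T)^{ba})$. By the first case it has no defect. A defect $d\succ c$ of $T$ for $\pi$ would give a defect $c\succ d$ of $\overline T$ for $\pi^*$.

\emph{Case $r=m$.} We show $\pi(T)=\C$ by induction on $\delta(T)$. Let $T=T_0^{ab}$ with $\delta(T_0)<\delta(T)$. If $\pi(T)\ne\C=\pi(T_0)$, then $b\notin\pi(T)$. By (P2), $b$ stays unselected when it is turned into a sink. The resulting tournament $T_1$ has $\delta(T_1)=\delta(T_0-b)<\delta(T)$, a contradiction.
\end{proof}

\subsection{The Classification}
It remains to find out which ways of choosing a dominant set are monotonic.

\begin{lemma}\label{lem:sep}
Suppose that $\pi$ selects only dominant sets. Then $\pi$ satisfies the entry criterion if and only if $\pi(T)=\pi(T^{ab})$ whenever neither of these sets separates $a$ and $b$.
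\end{lemma}
\begin{proof}
Let $S=\pi(T)$ and $S'=\pi(T^{ab})$. If neither set separates $a$ and $b$, then neither $S'\setminus S$ nor $S\setminus S'$ does, and the entry criterion forces both differences to be empty.

Conversely, assume the stated condition and let $S'\setminus S\neq\emptyset$. Then $S$ or $S'$ separates $a$ and $b$. If $S$ does, then $b\in S$ and $a\notin S$. If $S'$ does, then $a\in S'$ and $b\notin S'$. If both do, we are done. Otherwise the nonseparating set is dominant in both tournaments, so the two sets are nested and $S\subset S'$. If only $S$ separates, then $S'$ contains $b$ and hence $a$. If only $S'$ separates, then $S$ misses $b$ and hence $a$. In each case $S'\setminus S$ contains $a$ but not $b$.
\end{proof}

Let $K(T)$ be the set of sizes of the dominant sets of $T$, and let $\K$ be the family of all sets $K(T)$. Strongly connected tournaments exist in every size except two. Thus $\K$ consists of the sets $K\subseteq\{1,\dots,m\}$ with $m\in K$ such that no two consecutive elements of $K\cup\{0\}$ differ by exactly $2$.

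A function $f$ on $\K$ with $f(K)\in K$ is \emph{contraction consistent} if, for all $K,K'\in\K$,
\[f(K)\in K'\subseteq K\quad\Longrightarrow\quad f(K')=f(K).\]
For such an $f$, the \emph{cut rule} $\pi_f$ selects from $T$ the dominant set of size $f(K(T))$. Cut rules are neutral, and $\pi_f$ is Condorcet consistent exactly when $f(\{1,\dots,m\})=1$. The choice $f=\min$ gives the top cycle.

\begin{theorem}\label{thm:main}
For every cut rule $\pi$, $\pi$-Approval is monotonic. Conversely, let $\pi$ be a neutral tournament solution that is Condorcet consistent or, more generally, has rank $1$, $m-1$ or $m$. If $\pi$-Approval is monotonic, then $\pi$ is a cut rule.
\end{theorem}
\begin{proof}
Let $\pi=\pi_f$ and $T'=T^{ab}$, and suppose that neither $\pi(T)$ nor $\pi(T')$ separates $a$ and $b$. Both sets are then dominant in both tournaments. By Lemmas~\ref{lem:entry} and~\ref{lem:sep}, it suffices to show that they have the same size.

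If no dominant set of $T'$ separates $a$ and $b$, then $f(K(T))\in K(T')\subseteq K(T)$, and contraction consistency applies. The same holds with $T$ and $T'$ exchanged. Otherwise, let $X$ and $X'$ be any separating dominant sets of $T$ and $T'$, respectively. Then $b\in X\setminus X'$ and $a\in X'\setminus X$. Every arc between these two differences has opposite directions in $T$ and $T'$, so the differences are $\{b\}$ and $\{a\}$. Thus $|X|=|X'|$. As the nonseparating dominant sets of $T$ and $T'$ coincide, $K(T)=K(T')$, and we are done.

For the converse, Lemmas~\ref{lem:entry} and~\ref{lem:dom} show that $\pi$ satisfies the entry criterion and selects only dominant sets.

We first show that $|\pi(T)|$ depends only on $K(T)$. Let $K(T)=K(T')$. By Camion's theorem, we can relabel $T'$ so that both tournaments have the same components in the same order, and share a Hamiltonian cycle in each component that is not a singleton. By neutrality this does not affect $|\pi(T')|$. Now turn $T$ into $T'$ by reversing the differing arcs one at a time. The components never change, and each reversed arc lies inside one of them. By Lemma~\ref{lem:sep}, $\pi(T)=\pi(T')$. So $f(K(T))=|\pi(T)|$ is well defined.

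Next let $f(K)\in K'\subsetneq K$ with $K,K'\in\K$, and take $T$ with $K(T)=K$. Choose consecutive elements $i<j$ of $K'\cup\{0\}$ with an element of $K$ strictly between them. Since $K'\in\K$, we have $j-i\ge3$. Let $B$ be the dominant set of size $j$ minus that of size $i$ (minus nothing if $i=0$). It consists of at least two components. A Hamiltonian path of $B$ runs from some $b$ in the first of them to some $a$ in the last. The arc $b\succ a$ is not on this path, as $|B|\ge3$. Hence $B$ is a single component of $T^{ab}$, and
\[K'\subseteq K(T^{ab})=K\setminus\{i+1,\dots,j-1\}.\]
No dominant set of $T^{ab}$ separates $a$ and $b$. Nor does $\pi(T)$, since its size is in $K'$. Lemma~\ref{lem:sep} gives $f(K(T^{ab}))=f(K)$. By induction on $|K\setminus K'|$, we obtain $f(K')=f(K)$.
\end{proof}

\begin{corollary}\label{cor:tc}
Every neutral, Condorcet consistent tournament solution that satisfies exclusive monotonicity and ENM contains the top cycle. The top cycle is minimal among all neutral tournament solutions with these two properties.
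\end{corollary}
\begin{proof}
The first statement follows from Lemma~\ref{lem:entry} and Theorem~\ref{thm:main}, which also show that $\TC$ has the two properties. For the second, note that every tournament solution $\pi\subseteq\TC$ is Condorcet consistent.
\end{proof}

For $m\ge4$, the candidate $v_3$ is in the top cycle of $Q_m(v)$ but is not a king. So no neutral $\pi\subseteq\UC$ gives a monotonic system. This extends Yang's two counterexamples to the Banks, Slater, minimal covering, bipartisan and tournament equilibrium sets, all of which refine $\UC$~\cite{BBH}.

Every priority order on $\{1,\dots,m\}$ yields a cut rule, by letting $f(K)$ be the first element of $K$ in that order. For example, let $m\geq6$ and let the order begin with $1,m-1,3$. A dominant triangle is then selected if $K(T)=\{3,m\}$, but a larger set is selected if $K(T)=\{3,4,\dots,m\}$. This rule is not robust in the sense of~\cite{BL}, which requires $\pi(T')\subseteq\pi(T)$ whenever $\pi(T)$ is dominant in $T'$.

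\subsection{Necessity of the Assumptions}
We first show that no further rank can be added to Theorem~\ref{thm:main}. In particular, for $m\ge4$ the top cycle is not contained in every neutral solution with Yang's two properties. The proof uses the standard lattice argument for minimizers of submodular functions~\cite{Topkis}.

\begin{theorem}\label{thm:rank}
For all $r$ with $2\le r\le m-2$, there is a neutral tournament solution $\pi$ of rank $r$ such that $\pi$-Approval is monotonic and $\TC\not\subseteq\pi$.
\end{theorem}
\begin{proof}
Put $h(k)=\min\{(k-r)^2/2,\,3/2\}$. For $X\subseteq\C$, let $\Phi_T(X)$ be $h(|X|)$ plus the number of arcs entering $X$ from outside. Then
\[\Phi_T(X)=\sum_{x\in X}\operatorname{indeg}_T(x)+h(|X|)-\binom{|X|}{2}.\]
The function $h(k)-\binom k2$ is the minimum of an affine and a concave function. Hence it is concave, and $\Phi_T$ is submodular. The minimizers of $\Phi_T$ are therefore closed under union. Let $\pi(T)$ be the largest one. It is nonempty because $\Phi_T(\emptyset)=\Phi_T(\C)=3/2$, and $\pi$ is clearly neutral.

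If $T$ is transitive, the top $r$ candidates form the only set of value $0$, so $\pi$ has rank $r$. In $Q_m(v)$ the set $\{v_1,\dots,v_r\}$ has value $1$, so $\pi(Q_m(v))\ne\C=\TC(Q_m(v))$.

By Lemma~\ref{lem:entry}, it remains to check the entry criterion. Let $T'=T^{ab}$, $S=\pi(T)$ and $S'=\pi(T')$, and assume $S'\not\subseteq S$. Then $\Phi_T(S\cup S')>\Phi_T(S)$, and submodularity gives $\Phi_T(S\cap S')<\Phi_T(S')$. On the other hand, $\Phi_{T'}(S\cap S')\ge\Phi_{T'}(S')$. We have $\Phi_{T'}=\Phi_T-\lambda$, where $\lambda(X)=|X\cap\{a\}|-|X\cap\{b\}|$. It follows that $\lambda(S'\setminus S)>0$. That is, $S'\setminus S$ contains $a$ but not $b$.
\end{proof}

Now we turn to neutrality. Singling out two candidates is enough to get below the top cycle.

\begin{theorem}\label{thm:nonneutral}
For every $m\ge4$, there is a (non-neutral) tournament solution $\pi\subseteq\TC$ with $\pi\neq\TC$ such that $\pi$-Approval is monotonic.
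\end{theorem}
\begin{proof}
Fix two candidates. In a tournament $T$, name them $u$ and $w$ so that $u\succ w$, and put $D=\TC(T-w)$. Call $T$ \emph{open} if some candidate beats both $u$ and $w$, and \emph{closed} otherwise. Define
\[\pi(T)=\begin{cases}
D&\text{if $T$ is open},\\
\{u\}&\text{if $T$ is closed and $u\in D$},\\
D\cup\{u,w\}&\text{if $T$ is closed and $u\notin D$}.
\end{cases}\]
As $w$ is not a source, $\TC(T)\setminus\{w\}$ is dominant in $T-w$ and so contains $D$. In the third case all members of $D$ beat $u$, so $w$ beats them, and hence $w,u\in\TC(T)$. Thus $\pi\subseteq\TC$. For $v_1=u$ and $v_2=w$ we get $\pi(Q_m(v))=\{u\}$, so $\pi\ne\TC$.

Let $T'=T^{ab}$, and let $D'$ be the set $D$ belonging to $T'$. Call a pair $(S,S')$ \emph{legal} if $S'\setminus S$ is empty or contains $a$ but not $b$, and $S\setminus S'$ is empty or contains $b$ but not $a$. By Lemma~\ref{lem:entry}, it suffices to show that $(\pi(T),\pi(T'))$ is legal. This statement is symmetric under exchanging $(T,a)$ with $(T',b)$, so each reversal needs to be checked in one direction only.

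If $w\notin\{a,b\}$, then $(D,D')$ is legal, since the top cycle satisfies the entry criterion. In this situation we also have
\begin{equation}
D\not\subseteq D'\ \Longrightarrow\ a\in D'\text{ and }b\notin D'.\tag{$*$}
\end{equation}
Indeed, $b\notin D'$ by legality. If also $a\notin D'$, then $D'$ would be dominant in $T-w$ and would contain $D$.

\emph{Case 1: $a,b\notin\{u,w\}$.} Either both tournaments are open or both are closed. If they are open, or if $u\notin D\cup D'$, the two differences are those of $(D,D')$. If they are closed and $u\in D\cap D'$, nothing changes. Otherwise we may assume $u\in D\setminus D'$. The pair is then $(\{u\},D'\cup\{u,w\})$, which is legal by $(*)$.

\emph{Case 2: $b=w$ and $a\ne u$.} Here $D'=D$. The outcome can change only if $T$ is closed and $T'$ is open, which requires $a\succ u$. If $u\in D$, then $a\in D$, and $(\{u\},D)$ is legal. If $u\notin D$, the pair is $(D\cup\{u,w\},D)$, which is legal.

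\emph{Case 3: $b=u$ and $a\neq w$.} If $T$ is open, so is $T'$, and the pair is $(D,D')$. Let $T$ be closed. If $u\notin D$, the reversed arc lies outside $D$, so $D'=D$. Then either nothing changes or the pair is $(D\cup\{u,w\},D)$, which is legal. If $u\in D$, then $\pi(T)=\{u\}$. Moreover $a\in D'$, by dominance if $u\in D'$ and by $(*)$ otherwise. So $\pi(T')$ equals $\{u\}$ or contains $a$, and the pair is legal.

\emph{Case 4: $a=w$ and $b=u$.} We keep the names $u,w$ from $T$, so $D'=\TC(T-u)$. Let $E=\TC(T-u-w)$. Note that $u\notin D$ implies $D=E$, and $w\notin D'$ implies $D'=E$. Again both tournaments are open or both are closed.

If they are closed, then $u\in D$ or $w\in D'$, since otherwise the members of $E$ beat both $u$ and $w$. So the pair is $(\{u\},\{w\})$, $(\{u\},E\cup\{u,w\})$ or $(E\cup\{u,w\},\{w\})$. All three are legal.

If they are open, then $D\ne\{u\}$, so $D\setminus\{u\}$ is dominant in $T-u-w$ and contains $E$. Hence $D'\not\subseteq D$ implies $D'\neq E$, and so $D'\setminus D$ contains $w$ but not $u$. The difference $D\setminus D'$ is handled symmetrically.
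\end{proof}

\section{Complexity of Strategic Behavior}
In \emph{Constructive Bribery by Reversing Arcs} (CBRA), the input is an election, a candidate $p$ and a budget $k$. The task is to decide whether $p$ can be made to win with at most $k$ reversals over all votes. The destructive version (DBRA) asks whether $p$ can be kept from winning. In the \emph{unique-winner model}, winning means being the only winner; in the \emph{nonunique-winner model}, a tie suffices. The candidate set is now part of the input.

Yang~\cite{Yang} gave W[2]-hardness results for both problems under $\UC$-Approval and left their NP-hardness open. Theorem~8 of~\cite{Yang} also lists CBRA for $\TC$-Approval as polynomial-time solvable, although its proof does not treat that case. By the next theorem, that entry is incorrect unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:cbra}
If $\UC\subseteq\pi\subseteq\TC$, then CBRA for $\pi$-Approval is NP-hard in both winner models.
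\end{theorem}
\begin{proof}
We reduce from the NP-hard problem Exact Cover by 3-Sets~\cite{GJ}: given a set $U$ of size $3k$ and a family $\mathcal S$ of $3$-subsets of $U$, are there $k$ disjoint members of $\mathcal S$? We start with the nonunique-winner model.

\textbf{Candidates.} We take the elements of $U$, a candidate $t_S$ for each $S\in\mathcal S$, and $p,z,z'$.

\textbf{Votes.} Let $[t,M]$ denote a vote whose components are, in order, $\{t\}$, $M$, $\{p\}$, and the remaining candidates as singletons. Here $M$ is a singleton or a directed triangle. We create one vote $[t_S,S]$ for each $S\in\mathcal S$, and $k-1$ votes $[e,\{z\}]$ for each $e\in U$. We add $k$ votes $[z,\{z'\}]$ and $k$ votes $[z',\{z\}]$. The scores are $0$ for $p$, $1$ for each $t_S$, $k-1$ for each $e\in U$, and $k$ for $z$ and $z'$. The budget is $k$.

\emph{Claim. If a single reversal makes $[t,M]$ approve $p$, then the vote also approves $t$ and all of $M$. Promoting $p$ over $t$ makes it approve exactly $\{t,p\}\cup M$.}

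For $p$ to enter the top cycle, neither $\{t\}$ nor $\{t\}\cup M$ may remain dominant. So some $y\notin\{t\}\cup M$ is promoted over $t$. Then $t$ reaches $y$ through $M$, and the members of $M$ reach $t$ through $y$. Hence $t$ and all members of $M$ are kings. If $y=p$, then $p$ is a king as well, and $\{t,p\}\cup M$ is dominant. The claim follows.

$(\Rightarrow)$ Given an exact cover, promote $p$ over $t_S$ in the $k$ corresponding votes. Then $p$ has score $k$ and nobody has more.

$(\Leftarrow)$ Suppose that $p$ wins after at most $k$ reversals and is approved in $j\le k$ votes. Each of $z,z'$ must lose its approval in at least $k-j$ of the votes in which it was the source. By the claim, a vote in which $p$ gains an approval and the source loses one needs two reversals. Hence $k\ge j+2(k-j)$, so $j=k$. Thus exactly $k$ votes are changed, each by one reversal that makes it approve $p$. By the claim, nobody loses an approval. All changed votes have the form $[t_S,S]$, since otherwise $z$ or $z'$ would exceed score $k$. Their sets are disjoint, since otherwise some $e\in U$ would exceed score $k$.

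For the unique-winner model, add one transitive vote with source $p$. The same argument applies, with $j$ counting only the original votes.
\end{proof}

For a single tournament, Brill, Schmidt-Kraepelin and Suksompong~\cite{BSS} showed that the fewest reversals removing a candidate from $\UC$ can be found in polynomial time, and the fewest bringing one in can be found in time $m^{O(\log m)}$. The latter rests on the small dominating sets of tournaments~\cite{MV}. For DBRA we have to achieve both goals in the same vote.

\begin{theorem}\label{thm:dbra}
In both winner models, DBRA for $\UC$-Approval with $m$ candidates and $n$ votes is solvable in time $m^{O(\log m)}n^{O(1)}$. Hence it is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N)})$.
\end{theorem}
\begin{proof}
We try each rival $q\ne p$ and ask whether its score can be made to exceed (in the unique-winner model, to reach) that of $p$. Each vote contributes $-1$, $0$ or $1$ to the difference. Dynamic programming over the votes solves the problem once we know, for each vote $T$, the least cost of (i) making $q$ a king, (ii) making $p$ a nonking, and (iii) doing both.

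(i) Let $\ell=\lceil\log_2m\rceil$. Greedily choosing candidates of maximum outdegree gives a set of at most $\ell$ candidates in $T-q$ such that every other candidate of $T-q$ is beaten by one of them. Making $q$ beat this set makes $q$ a king. So exhaustive search over at most $\ell$ reversals finds the optimum.

(ii) Call a path \emph{short} if it has at most two arcs. For $x\neq p$, let $R_x$ be the set of last arcs of the short paths from $p$ to $x$. These paths are arc-disjoint, and reversing $R_x$ destroys them all without creating a new one. So the optimum is $\min_x|R_x|$.

(iii) Let $R$ be an optimal set of arcs, and let $x\neq p$ be a candidate to which $p$ has no short path after $R$ is reversed. Another solution is to reverse $R_x$ and then make $q$ beat both $p$ and a set as in (i). The additional new arcs leave $q$, and $p$ does not beat $q$, so no short path from $p$ to $x$ appears. Hence $|R|\le|R_x|+\ell+1$.

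In the tournament obtained by reversing $R$, fix a short path from $q$ to $p$ and, if $q\ne x$, one from $q$ to $x$. Let $Y$ consist of $q$ and the inner vertices of these paths, so $|Y|\le3$. Suppose that $(y,x)\in R_x\setminus R$ with $y\notin Y$. Then $y\neq p$ and $(p,y)\in R$. Replace $(p,y)$ by $(y,x)$ in $R$. There is still no short path from $p$ to $x$. The only arcs lost are $(y,p)$ and $(y,x)$. As $y\ne q$, a short path from $q$ can use them only to end in $p$ or $x$, and the two fixed paths survive. So $q$ remains a king.

Repeating this exchange gives an optimal $R$ with $|R_x\setminus R|\le3$, and therefore $|R\setminus R_x|\le\ell+4$. All such pairs $(x,R)$ can be enumerated in time $m^{O(\log m)}$.
\end{proof}

\section{Concluding Remarks}
We have classified the neutral tournament solutions of rank $1$, $m-1$ or $m$ that make $\pi$-Approval monotonic. In particular, a neutral and monotonic $\pi$-Approval that agrees with Plurality on rankings must let every voter approve her entire top cycle. For $m\ge 4$, this containment can fail at every other rank, and it can fail without neutrality. We have also shown that for the uncovered set, constructive bribery is NP-hard while destructive bribery takes quasi-polynomial time.

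Two questions remain open. We have not classified the neutral solutions of rank $2\le r\le m-2$ with monotonic $\pi$-Approval. Nor do we know how selective a non-neutral, Condorcet consistent solution with monotonic $\pi$-Approval can be, for instance whether it can select $o(m)$ candidates from almost all tournaments.

\end{document}
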